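# Two-Stage Residual Inclusion for Competing Risks with Stratum-Specific Censoring – Minimax Rates and a log log n Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable analyses of competing risks data often use the additive subdistribution hazards model. Ying, Xu and Murphy showed that two-stage residual inclusion estimates the causal hazard difference in this model at the root-$n$ rate when all subjects have the same censoring distribution. They suggested that censoring could also be allowed to depend on the covariates. We determine how far this is possible without a censoring model.

The $n$ subjects form strata of size $m$ that share the instrument, the observed confounders and a censoring distribution. The hazards of censoring and of the competing event are bounded but otherwise arbitrary. We assume a positive Lipschitz subdistribution hazard, a nondegenerate bounded design and a root-$n$ consistent first stage. For every fixed $m$, the minimax rate for the causal hazard difference is
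$$n^{-2^m/(2^{m+1}+1)},$$
so no fixed stratum size allows the root-$n$ rate. When the size and the number of strata both grow, that rate is unattainable if $m\le(1-\varepsilon)\log_2\log n$ and attainable if $m\ge(1+\varepsilon)\log_2\log n$.

***Keywords:*** Additive subdistribution hazards; Covariate-dependent censoring; Incidental parameters; Instrumental variable; Minimax lower bound.

## 1 Introduction

Treatment comparisons in observational data are exposed to unmeasured confounding, and an instrumental variable (IV) offers one way to remove the resulting bias. For survival outcomes, two-stage IV methods were justified under the additive hazards model by Tchetgen Tchetgen et al. [1] and Li et al. [2]. For competing risks, Zheng et al. [3] developed predictor substitution under an additive subdistribution hazards model. Ying, Xu and Murphy [4] developed two-stage residual inclusion (2SRI), which accommodates a generalized linear first stage, and proved root-$n$ asymptotic normality with and without competing risks.

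The two results in [4] treat censoring differently. For ordinary survival data, censoring may depend on the covariates in any way. For competing risks, the estimator uses the weights of Fine and Gray [5], computed from one marginal Kaplan–Meier curve. The authors suggest that conditional independence suffices once this curve is replaced by a semiparametric or tree-based estimate, and stratified Kaplan–Meier weights are suggested in [3].

Other work on subdistribution hazards also places structure on censoring. He et al. [6] and Khanal et al. [7] fit proportional hazards models for it. Zhou et al. [8] estimate it within strata when the strata are few and large, and pool across strata when they are many and small.

Many small strata are natural in IV studies. In the SEER-Medicare analysis of [4], the instrument is constant within a hospital referral region and year, and the observed confounders are categorical. If each combination has its own pattern of follow-up, the censoring distributions are incidental parameters in the sense of Neyman and Scott [9]. Robins and Ritov [10] showed, in missing data problems, that unrestricted nuisance functions can prevent uniformly consistent estimation. Their result does not settle the present case, where the cumulative incidence of interest follows a regression model. We know of no published minimax rate for this case.

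We obtain that rate for strata of any fixed size $m$, under the boundedness, Lipschitz and design conditions given below. It is $n^{-2/5}$, $n^{-4/9}$, $n^{-8/17}$ and $n^{-16/33}$ for $m=1,2,3,4$. The case $m=1$ shows that conditional independence alone cannot support a uniform root-$n$ version of the competing risks theorem in [4]. On the other hand, each additional subject per stratum roughly halves the gap between the exponent and $1/2$. The bias of a Kaplan–Meier curve decays geometrically in its sample size [11], so one might expect root-$n$ estimation to need strata of order $\log n$. We show that the threshold is $\log_2\log n$.

Our lower bound builds on the random-sign perturbations of Robins et al. [12] and on moment matching as in Lepski et al. [13]. Its main new ingredient is a construction on $m$ nested time scales. Our estimator collects information faster each time a subject leaves the stratum. Its repeated-squaring schedule resembles those used for batched bandits [14].

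Section 2 gives the model and the lower bound. Section 3 constructs the estimator and establishes the threshold. Section 4 discusses the scope of the results. Regularity conditions and proofs are collected in the Appendix.

## 2 Competing risks with stratum-specific censoring

There are $K$ strata of $m$ subjects, and $n=Km$. Subject $i$ has exposure $X_{ei}$, instrument $X_{Ii}$ and observed confounders $X_{oi}$. Subjects in one stratum share $(X_I,X_o)$, while their exposures may differ. The first stage is
$$\mu=\mathbb E(X_e\mid X_I,X_o)=g^{-1}(\alpha_c+\alpha_IX_I+\alpha_o^\top X_o),\qquad \Delta=X_e-\mu. \tag{1}$$

Let $T_i$ be the failure time, $J_i\in\{1,2\}$ its cause, and $C_i$ the censoring time. On the interval $[0,1]$ we observe $T_i\wedge C_i$, and whether it is a cause 1 failure, a cause 2 failure or a censoring. Given all covariates, the subjects are independent and $C_i$ is independent of $(T_i,J_i)$.

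In [4], the unobserved confounder adds $X_u=\rho_0\Delta+\epsilon$ to the cause 1 subdistribution hazard, with $\epsilon$ independent of the covariates. Integrating out $\epsilon$ gives the subdistribution hazard
$$\ell_i(t)=\lambda(t)+\beta^\top Z_i,\qquad Z_i=(X_{ei},X_{oi}^\top,\Delta_i)^\top,\qquad \beta=(\beta_e,\beta_o^\top,\rho_0)^\top. \tag{2}$$
Here $\beta_e$ is the causal hazard difference. Conversely, every instance of (2) arises in this way with $\epsilon=0$. The cause 1 subdensity is
$$f_i(t)=\ell_i(t)\exp\Big\{-\int_0^t\ell_i(s)\,ds\Big\}. \tag{3}$$
Write $S_i$ for the conditional survival function of $T_i$. The censoring times in stratum $j$ have a common conditional survival function $G_j$, with hazard $\lambda_j^c$.

Fix $L\ge2$ and the law of the covariates. Let $\mathcal P$ be the class of laws above for which

- $|\beta|\le L$, $\lambda$ is $L$-Lipschitz, and $1/L\le\ell_i\le L$;
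- the hazards $-S_i'/S_i$ and $\lambda_j^c$ exist and are at most $L$.

Subject to these bounds, the censoring hazard and the cause 2 incidence may depend arbitrarily on time, on the stratum and on its covariates.

We call $P_*\in\mathcal P$ *regular* if the following hold for a constant $\kappa>0$ not depending on $n$.

- The functions $\ell_i$ and $S_i$ do not vary within strata.
- The bounds on $|\beta|$, $\ell_i$ and the two hazards hold with margin $\kappa$.
- The censoring hazard and the cause-specific hazard of cause 2 are at least $\kappa$.

The requirement that $\ell_i$ be constant within strata holds if $\beta_e+\rho_0=0$. It holds for every $\beta$ if strata also share the exposure. One regular law is
$$\beta=0,\qquad \lambda\equiv1,\qquad S_i(t)=e^{-t}-t/10,\qquad G_j(t)=e^{-t}. \tag{4}$$

Put $r_{n,m}=n^{-2^m/(2^{m+1}+1)}$.

**Theorem 1.** *Assume Condition 1 in the Appendix, and let $m$ be fixed or, more generally, satisfy $2^m=o(\log n)$. There is $c>0$ such that, for all large $n$ and every estimator $\tilde\beta_e$,*
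$$\sup_{P\in\mathcal P}P\big(|\tilde\beta_e-\beta_e|\ge c^m r_{n,m}\big)\ge\frac14 .$$
*The bound is also local at any regular $P_*$, with $c$ depending on $\kappa$. That is, the supremum may be restricted to laws that have the baseline $\lambda$ of $P_*$ and whose $\beta$, $S_i$ and $G_j$ are uniformly within $O(n^{-1/(2^{m+1}+1)})$ of those of $P_*$.*

In particular, knowing the first stage and the baseline hazard does not remove the obstruction.

*Remark 1.* If the law of $X_o$ has no atoms, the first assertion still holds when $S_i$ and $G_j$ must be the same functions of $(X_I,X_o)$ in all strata. For $m=1$ this is the i.i.d. model of [4] with conditionally independent censoring. In the laws used for this version, the instrument affects the outcomes only through $\mu=X_e-\Delta$. The exclusion restriction therefore holds for both causes, with $\Delta$ as the unobserved confounder.

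## 3 Rate-optimal estimation

The first stage is the usual one. We fit (1), replace $\Delta_i$ by the fitted residual to obtain $\hat Z_i$, and put $\tilde Z_i=(1,\hat Z_i^\top)^\top$.

For the second stage, divide each stratum in advance into $q\ge1$ *index* subjects and $d=m-q$ *reference* subjects. We suppress the stratum label. Let $k(t)$ be the number of reference subjects who have failed or been censored strictly before $t$, and let $Y(t)=d-k(t)$. Let $N^c$ count their censorings. Let $\zeta$ be the time at which the last of them leaves, with $\zeta=0$ if $d=0$ and $\zeta=\infty$ if one of them completes follow-up. Define
$$\Gamma(t)=\prod_{s<t}\Big\{1+\frac{dN^c(s)}{Y(s)}\Big\}.$$
This is the reciprocal of a modified product-limit estimate of $G$, of the form used in [15].

Choose $h\in(0,1)$ and speeds $1=a_0\le a_1\le\dots\le a_d$. These define a clock
$$A(t)=\int_0^t a_{k(s)}\,ds,$$
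which accelerates as the reference subjects leave. For $0\le u\le h$, put
$$H_u(t)=a_{k(t)}\Gamma(t)\mathbf 1\{A(t)\le u\},\qquad R_u(t)=\mathbf 1\{t>\zeta\}\,\Gamma(t)\{u-A(t)\}_+ .$$

For an index subject $i$, let $N_i$ and $N_i^c$ count its observed cause 1 failure and its observed censoring. Let $f_i(t;\beta,\lambda)$ be (3) computed with $\hat Z_i$. Our estimating function is
$$U(u;\beta,\lambda)=\frac1{Kq}\sum_{i\text{ index}}\tilde Z_i\Big\{\int\frac{H_u(t)}{f_i(t;\beta,\lambda)}\,dN_i(t)+\int R_u(t)\,dN_i^c(t)-u\Big\}. \tag{5}$$
Let $\Theta$ be the compact set of pairs $(\beta,\lambda)$ such that $|\beta|\le L$, $\lambda$ is $L$-Lipschitz on $[0,h]$, and $1/(2L)\le\lambda+\beta^\top\hat Z_i\le2L$ for all index subjects. The estimator $(\hat\beta,\hat\lambda)$ minimizes $\sup_{u\le h}|U(u;\beta,\lambda)|$ over $\Theta$.

To see the purpose of the clock, note that $dN_i/f_i$ has mean $G\,dt$ at the true parameter. The factor $\Gamma$ cancels $G$ in expectation while a reference subject remains, so bias arises only if all of them leave before the clock reaches $h$. After a rare run of early exits, the speed can be raised in proportion to the reciprocal of its probability without changing the order of the variance. The probability of a run with one more exit is then roughly the square of the previous one.

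**Theorem 2.** *Assume Conditions 1 and 2 in the Appendix, and fix $m\ge1$. Take*
$$q=1,\qquad h=n^{-1/(2^{m+1}+1)},\qquad a_k=\varsigma^{2^{k-1}}h^{1-2^k}\quad(1\le k\le m-1),$$
*where $\varsigma>0$ is a sufficiently small constant depending on $m$, $L$ and the covariate law. Then $\hat\beta-\beta=O_p(r_{n,m})$ uniformly over $\mathcal P$. Hence $r_{n,m}$ is the minimax rate, in probability, for $\beta_e$ over $\mathcal P$.*

**Theorem 3.** *Assume Conditions 1 and 2, let $K\to\infty$, and fix $0<\varepsilon<1$.*

*(a) If $m\le(1-\varepsilon)\log_2\log n$, then for all large $n$ and every estimator $\tilde\beta_e$,*
$$\sup_{P\in\mathcal P}P\Big(\sqrt n\,|\tilde\beta_e-\beta_e|\ge e^{(\log n)^\varepsilon/6}\Big)\ge\frac14 .$$

*(b) If $m\ge(1+\varepsilon)\log_2\log n$, then the estimator above, with the subdivision of strata and the tuning given in the proof, satisfies $\hat\beta-\beta=O_p(n^{-1/2})$ uniformly over $\mathcal P$.*

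*Remark 2.* Suppose the strata have unequal but bounded sizes, with $n_m$ subjects in strata of size $m$. Under the same conditions, the minimax rate is $\min_{m:\,n_m>0}r_{n_m,m}$.

## 4 Discussion

The root-$n$ theorem of [4] for ordinary survival data needs no censoring model. We have shown that its competing risks counterpart cannot be extended in the same way, uniformly over $\mathcal P$, for any fixed stratum size. Strata slightly larger than $\log_2\log n$ are enough to restore the rate.

The role of the instrument is visible in the lower bound. The two hypotheses differ by raising $\beta_e$ and lowering $\rho_0$ by the same amount. This changes the hazard by a multiple of $\mu$, which is constant within a stratum. The resulting change in observed cause 1 failures can then be imitated by that stratum's censoring, even though exposure varies within the stratum.

Several questions remain. Theorem 3 does not cover $m/\log_2\log n\to1$. The local bound is proved at regular laws only, and faster local rates may be possible where $\ell_i$ varies within strata. The least favorable nuisance hazards oscillate quickly, so smoothness in time could change the exponent. Finally, our estimator is designed to establish attainability. Its tuning depends on the constants of the model, and we have not studied its limit distribution or finite-sample performance.

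## References

1. Tchetgen Tchetgen EJ, Walter S, Vansteelandt S, Martinussen T, Glymour M. Instrumental variable estimation in a survival context. *Epidemiology* 2015;26:402–410.
2. Li J, Fine J, Brookhart A. Instrumental variable additive hazards models. *Biometrics* 2015;71:122–130.
3. Zheng C, Dai R, Hari P, Zhang MJ. Instrumental variable with competing risk model. *Stat Med* 2017;36:1240–1255.
4. Ying A, Xu R, Murphy J. Two-stage residual inclusion for survival data and competing risks – an instrumental variable approach with application to SEER-Medicare linked data. arXiv:1805.07849, 2018.
5. Fine JP, Gray RJ. A proportional hazards model for the subdistribution of a competing risk. *J Am Stat Assoc* 1999;94:496–509.
6. He P, Eriksson F, Scheike TH, Zhang MJ. A proportional hazards regression model for the subdistribution with covariates-adjusted censoring weight for competing risks data. *Scand J Stat* 2016;43:103–122.
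7. Khanal M, Kim S, Ahn KW. Competing risks regression for clustered data with covariate-dependent censoring. Technical Report 74, Medical College of Wisconsin, 2023.
8. Zhou B, Latouche A, Rocha V, Fine J. Competing risks regression for stratified data. *Biometrics* 2011;67:661–670.
9. Neyman J, Scott EL. Consistent estimates based on partially consistent observations. *Econometrica* 1948;16:1–32.
10. Robins JM, Ritov Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat Med* 1997;16:285–319.
11. Gill RD. *Censoring and Stochastic Integrals.* Mathematisch Centrum, 1980.
12. Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A. Semiparametric minimax rates. *Electron J Stat* 2009;3:1305–1321.
13. Lepski O, Nemirovski A, Spokoiny V. On estimation of the $L_r$ norm of a regression function. *Probab Theory Relat Fields* 1999;113:221–253.
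14. Perchet V, Rigollet P, Chassang S, Snowberg E. Batched bandit problems. *Ann Stat* 2016;44:660–681.
15. Prentice RL. Linear rank tests with right censored data. *Biometrika* 1978;65:167–179.
16. van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes.* Springer, 1996.

## 5 Appendix

### 5.1 Preparations

**Condition 1.** The covariates of different strata are independent. Every $(X_{ei},X_{Ii},X_{oi})$ has the same fixed law. This law has bounded support, and $\mathbb E\{(1,Z^\top)^\top(1,Z^\top)\}$ is nonsingular.

**Condition 2.** The function $g^{-1}$ is locally Lipschitz. The first-stage estimator depends only on the covariates, and $\hat\alpha-\alpha=O_p(n^{-1/2})$.

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on $L$, $\kappa$ and the covariate law, but not on $n$, $m$ or $h$.

**Lemma 1.** *Let $x$ be uniform on $[-1,1]$. There are polynomials $\chi_k$, with $|\chi_k|\le6^k$ on $[-1,1]$, such that $\mathbb E\{\chi_k(x)x^l\}=\mathbf 1\{l=k\}$ for $l\le k$. There is also a polynomial $\chi_*$, with $|\chi_*|\le(2m+1)^3$ on $[-1,1]$, such that $\mathbb E\{\chi_*(x)p(x)\}=p'(0)$ for all polynomials $p$ of degree at most $2m$.*

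*Proof.* The Legendre polynomials $\mathsf P_k$ are orthogonal and satisfy $|\mathsf P_k|\le1$, $\mathbb E\mathsf P_k^2=1/(2k+1)$ and $|\mathsf P_k'(0)|\le k$. Their leading coefficients $l_k$ are at most $2^k$. Take $\chi_k=(2k+1)l_k\mathsf P_k$ and $\chi_*=\sum_{k\le2m}(2k+1)\mathsf P_k'(0)\mathsf P_k$. ∎

For a uniform random sign $\omega$, a uniform $x$ on $[-1,1]$ and a smooth function $F$, we have
$$\mathbb E\{\omega F(\omega)\}=\mathbb E F'(x). \tag{6}$$

**Lemma 2.** *Let $d=m-1$, and let $b_0\ge b_1\ge\dots\ge b_d>0$ have sum at most $1/(4m)$. Let $x_0$ be uniform on $[-1,1]$ and $x_1,\dots,x_d$ be uniform signs, all independent. Put $\xi=1+\sum_{k=0}^db_kx_k$. For $I\subset\{1,\dots,d\}$, write $x_I=\prod_{k\in I}x_k$ and $b_I=\prod_{k\in I}b_k$.*

*There is a function $V=V_1+V_2$ of $(x_0,\dots,x_d)$, with $|V|\le C^m/(b_0\cdots b_d)$, such that:*

*(a) $\mathbb E(V\xi p)=0$ and $\mathbb E(V_2p)=0$ for every polynomial $p(x_0,\dots,x_d)$ of degree at most $d$;*

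*(b) $V_1=1+\sum_{I\ne\emptyset}v_I(x_0)x_I$, where $|v_I|\le4(d-|I|)!/(d!\,b_I)$.*

*Proof.* Put $D_I=\mathbb E(x_I/\xi\mid x_0)$. Apply (6) to each sign in $I$. Since $|\xi-1|\le1/(4m)$ on the whole cube $[-1,1]^m$,
$$\tfrac12|I|!\,b_I\le|D_I|\le2|I|!\,b_I .$$
Write $D=D_{\{1,\dots,d\}}$ and set $V_1=x_1\cdots x_d/(\xi D)$. In the multilinear expansion of $V_1$ in the signs, the coefficient of $x_I$ is $D_{I^c}/D$. This proves (b).

Next put $\bar u=\mathbb E(1/D)$ and
$$u_I=-\frac{\bar u}{b_0}\,(d-|I|)!\prod_{k\in I^c}\Big(-\frac{b_k}{b_0}\Big),\qquad V_2=\sum_Iu_I\,\chi_{m-|I|}(x_0)\,x_I .$$
We have $|u_I|\le2/(b_0\cdots b_d)$, and the bound on $V$ follows.

It suffices to check (a) for monomials $p=x_0^lx_I$. By Lemma 1, $\mathbb E(V_2p)$ is zero if $l+|I|\le d$, and equals $u_I$ if $l+|I|=d+1$. Therefore $\mathbb E(V_2\xi p)=0$ if $l+|I|<d$. If $l+|I|=d$, then
$$\mathbb E(V_2\xi p)=b_0u_I+\sum_{k\in I^c}b_ku_{I\cup\{k\}}=-\bar u\,\mathbf 1\{I^c=\emptyset\}.$$
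In both cases $\mathbb E(V_1\xi p)=\mathbb E(x_{I^c}x_0^l/D)=\bar u\,\mathbf 1\{I^c=\emptyset\}$. Adding the two parts gives $\mathbb E(V\xi p)=0$. ∎

**Lemma 3.** *Let $(e_i,O_i)$ be independent, with $e_i$ real. Let $\mathcal F$ be a uniformly bounded, pointwise measurable class whose $L_2(Q)$ entropy at radius $r$ is at most $C/r$ for every finitely supported probability $Q$. Then, for a constant $C'$ depending only on these bounds,*
$$\mathbb E\sup_{F\in\mathcal F}\Big|\sum_i\big[e_iF(O_i)-\mathbb E\{e_iF(O_i)\}\big]\Big|\le C'\Big(\sum_i\mathbb Ee_i^2\Big)^{1/2}.$$

This follows from symmetrization and Dudley's entropy bound [16, Lemma 2.3.6 and Corollary 2.2.8], applied with $Q$ placing mass proportional to $e_i^2$ at $O_i$.

### 5.2 The lower bound

Fix one stratum of a regular law, with functions $(\ell,f,S,G)$. Let $f_\theta$ be the subdensity corresponding to $\ell+\theta$. Call a triple of a cause 1 subdensity and two survival functions *admissible* if it defines a competing risks law satisfying the bounds of $\mathcal P$.

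**Proposition 1.** *There are $c,C>0$ such that the following holds whenever $\delta>0$, $\delta^{2^{-m}}\le c$ and $|\theta|\le\delta$. There are two priors, one on admissible triples $(f,\tilde S,\tilde G)$ and one on admissible triples $(f_\theta,\tilde S,\tilde G)$, whose mixture densities $Q_0,Q_1$ for the $m$ outcomes satisfy*
$$\mathrm{KL}(Q_1,Q_0)\le C^m\delta^{2+2^{-m}}.$$
*Under both priors, $\|\tilde S-S\|_\infty+\|\tilde G-G\|_\infty\le C\delta^{2^{-m}}$.*

*Proof.* One outcome has density
$$p[f,S,G]=\big(fG,\ (-S'-f)G,\ -SG',\ S(1)G(1)\big).$$
The first three components are Lebesgue densities on $[0,1]$ for cause 1, cause 2 and censoring. The last is the probability of completing follow-up. We write $\|\cdot\|$ for the $L_2$ norm on this space and on its products. By (3), uniformly in $t$,
$$f_\theta=f(1+\theta\phi)+O(\theta^2),\qquad \phi(t)=1/\ell(t)-t,$$
and $\phi$ is bounded and Lipschitz.

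*Step 1: nested time scales.* Put $d=m-1$. Let $h$ be such that $1/(8h)$ is an integer; its value is fixed in Step 4. For $0\le k\le d$, partition $[0,1]$ into *level $k$ blocks* of length $w_k=h^{2^k}$.

Let $\sigma$ be the continuous function on $[0,1]$ that vanishes at the endpoints, equals $1$ on $[1/8,3/8]$, equals $-1$ on $[5/8,7/8]$, and is linear in between. Give each block $B$ of level $k\ge1$ an independent uniform sign $\omega_B$, and set
$$x_k(t)=\omega_B\,\sigma\{(t-\inf B)/w_k\},\qquad t\in B .$$
Let $x_0$ be independent of the signs and uniform on $[-1,1]$. For a small constant $\eta\in(0,1]$, define
$$b_k=\frac{\eta w_k}m,\qquad \xi(t)=1+b_0x_0\min(t/h,1)+\sum_{k=1}^db_kx_k(t).$$
Then $\xi(0)=1$, $|\xi'|\le8\eta$ and $|\xi-1|\le\sum_kb_k\le2\eta h/m\le1/(4m)$.

Let $\mathcal T$ be the nonrandom set on which $|x_k(t)|=1$ for all $1\le k\le d$. Each ratio $w_k/w_{k+1}$ is a multiple of 8, so the plateaus at one level are unions of blocks of the next. Consequently $\mathcal T$ occupies a fraction $2^{-d}$ of every level 0 block. Moreover, if $I\neq\emptyset$ and $B$ is a block of level $k=\max I$, then
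$$\int_{B\cap\mathcal T}x_I(r)\,dr=0. \tag{7}$$
Indeed, the coarser factors of $x_I$ are constant on $B\cap\mathcal T$, while $x_k$ takes its two values on sets of equal measure.

*Step 2: a perturbation of the censoring distribution.* Let $\phi_h$ be continuous and linear on level 0 blocks, zero on $[0,h]$, and equal to $\phi$ at $2h,3h,\dots,1$. Put $\nu(t)=1$ for $t\le2h$ and $\nu(t)=h$ otherwise. Then
$$|\phi-\phi_h|\le C\nu,\qquad|\phi_h'|\le C\nu/h,\qquad\int\nu^2\le\int\nu\le3h .$$
For $r\in\mathcal T\cap[h,1]$, the variables $x_0,x_1(r),\dots,x_d(r)$ and $\xi(r)$ are as in Lemma 2. Denote the resulting function by $V(r)$, and define
$$\gamma(t)=2^d\int_{\mathcal T\cap[h,t]}\phi_h'(r)V(r)\,dr,$$
with $\gamma=0$ on $[0,h]$. Since $b_0\cdots b_d=(\eta/m)^mh^{2^m-1}$,
$$|\gamma'|\le\eta M\nu,\qquad M=(Cm)^mh^{-2^m}. \tag{8}$$

Write $p=p[f,S\xi,G]$. It is affine in $x_0$ and the signs, so $p^{\otimes d}$ is a polynomial of degree at most $d$ in them. Integrate out the signs of the blocks not containing $t$ and apply Lemma 2(a). This gives
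$$\mathbb E\{\gamma'(t)\xi(t)\,p^{\otimes d}\}=0\quad\text{for almost every }t. \tag{9}$$

*Step 3: the perturbation imitates $\phi$.* We claim that
$$\big\|\mathbb E[\{\phi(t)-\gamma(t)\}\,p^{\otimes d}]\big\|\le C^m\nu(t). \tag{10}$$
By Lemma 2(a), $V_2$ contributes nothing to this expectation. The constant term of $V_1$ contributes the function $2^d\int_{\mathcal T\cap[0,t]}\phi_h'$ to $\gamma$. This function agrees with $\phi_h$ at multiples of $h$ and is monotone between them, so it is within $C\nu(t)$ of $\phi(t)$.

Consider next the term $v_I(x_0)x_I(r)$, and let $k=\max I$. The derivative of $p$ with respect to a level $l$ sign is supported on one block and bounded by $Cb_l/w_l$. Its norm is therefore at most $Cb_lw_l^{-1/2}$. Also $\|p\|\le C$ when the signs range over $[-1,1]$. Applying (6) to each sign in $x_I(r)$ and using the product rule gives
$$\big\|\mathbb E\{x_I(r)p^{\otimes d}\mid x_0\}\big\|\le C^m\frac{d!}{(d-|I|)!}\,b_I\prod_{l\in I}w_l^{-1/2}.$$
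By Lemma 2(b),
$$\big\|\mathbb E\{v_I(x_0)x_I(r)p^{\otimes d}\}\big\|\le C^m\prod_{l=1}^kw_l^{-1/2}=C^m\frac h{w_k}.$$
Because $\phi_h'$ is constant on blocks, (7) shows that only the level $k$ block containing $t$ contributes to the integral over $r$. Its contribution has norm at most
$$2^d\cdot w_k\cdot\frac{C\nu(t)}h\cdot C^m\frac h{w_k}\le C^m\nu(t).$$
Summing over the at most $2^d$ sets $I$ proves (10).

*Step 4: the priors.* For $y\in[-1,1]$, put
$$\tilde G=G\,(1+y\gamma/M),\qquad\tilde S=S\,\xi\,(1-y\gamma/M),\qquad p_{\theta,y}=p[f_\theta,\tilde S,\tilde G].$$
By (8), these survival functions are within $Ch$ of $G$ and $S$. Their derivatives differ from $G'$ and $S'$ by at most a multiple of $\eta$, the multiple depending only on $L$. Choose $\eta$, and then $c$, small in terms of $L$ and $\kappa$. Regularity then makes all these triples admissible, both for $\theta$ and for $0$. It also keeps all components of $p_{\theta,y}$ and $p_{0,y}$ between $1/C$ and $C$.

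The first prior uses $f$, with $y$ having density $\{1+\theta M\chi_*(y)\}/2$. The second uses $f_\theta$, with $y$ uniform. In both, $y$ is independent of $x_0$ and the signs.

Since $\chi_*$ has mean zero, the first prior is a probability law if $\delta M(2m+1)^3\le1$. The sequence $(Cm)^{m2^{-m}}$ is bounded, so $M(2m+1)^3\le(\kappa_1/h)^{2^m}$ for a constant $\kappa_1\ge1$. We therefore choose $h$ with
$$\kappa_1\delta^{2^{-m}}\le h\le2\kappa_1\delta^{2^{-m}},\qquad 1/(8h)\in\mathbb N .$$
This is possible when $c\le1/(8\kappa_1)$. Note that $\delta\le h$.

*Step 5: comparison of the mixtures.* In this step expectations are taken with $y$ uniform. Let $\mathcal S$ denote the sum over the $m$ possible positions of the first factor in a tensor product.

The density $p_{0,y}$ is quadratic in $y$, and direct differentiation gives
$$M\,\partial_yp_{0,y}\big|_{y=0}=fG\gamma\,(1,-1,0,0)+SG\xi\gamma'\,(0,1,-1,0).$$
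Apply Lemma 1 to $p_{0,y}^{\otimes m}$, which has degree at most $2m$ in $y$. By (9), the second term above disappears on taking expectations. Thus
$$Q_0=\mathbb Ep_{0,y}^{\otimes m}+\theta\,\mathcal S\,\mathbb E\{fG\gamma\,(1,-1,0,0)\otimes p^{\otimes d}\}.$$

On the other hand, uniformly on the sample space,
$$p_{\theta,y}-p_{0,y}=\theta fG\phi\,(1,-1,0,0)+O(\delta h).$$
By (8), both $p_{\theta,y}$ and $p_{0,y}$ are within $C\sqrt h$ of $p$ in norm. Telescoping the tensor power gives
$$Q_1=\mathbb Ep_{0,y}^{\otimes m}+\theta\,\mathcal S\,\mathbb E\{fG\phi\,(1,-1,0,0)\otimes p^{\otimes d}\}+\mathrm{Rem},\qquad\|\mathrm{Rem}\|\le C^m\delta\sqrt h .$$
Subtracting and using (10), we obtain $\|Q_1-Q_0\|\le C^m\delta\sqrt h$. Since $Q_0\ge C^{-m}$,
$$\mathrm{KL}(Q_1,Q_0)\le\int\frac{(Q_1-Q_0)^2}{Q_0}\le C^m\delta^2h\le C^m\delta^{2+2^{-m}}. \qquad∎$$

**Proof of Theorem 1.** Since (4) is regular, it suffices to prove the local assertion. Let $\bar x\ge1$ bound $|X_e|$, and put $\delta=c_1^mr_{n,m}$ for a small $c_1\in(0,1)$. We compare the coefficient $\beta_*$ of $P_*$ with
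$$\beta_*+(\delta/\bar x)(1,0^\top,-1)^\top,$$
keeping $\lambda$ fixed. In stratum $j$ this adds the constant $\theta_j=\delta\mu_j/\bar x$ to the subdistribution hazard, and $|\theta_j|\le\delta$. Also $\delta^{2^{-m}}\le n^{-1/(2^{m+1}+1)}\to0$, so Proposition 1 applies for large $n$.

Use its priors independently across strata. Each can be generated from a seed that is independent of the covariates. The seed consists of $x_0$, the signs, and a uniform variable whose quantile transform is $y$. Every fixed collection of seeds then defines a member of $\mathcal P$ in the stated neighborhood.

Since $r_{n,m}^{2+2^{-m}}=1/n$, the divergence between the two mixture laws of all the data is at most $KC^mc_1^{2m}/n$. For small $c_1$ this is at most $1/8$, so Pinsker's inequality bounds their total variation distance by $1/4$. The two error probabilities of any test therefore sum to at least $3/4$.

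Apply this to the test that selects the value of $\beta_e$ nearer to $\tilde\beta_e$. Under some law in the support of one of the priors, the estimation error is at least $\delta/(2\bar x)$ with probability at least $3/8$. Take $c=c_1/(2\bar x)$. ∎

**Proof of Remark 1.** Start from (4). Partition the range of $X_o$ into finitely many cells of probability at most $K^{-3}$, and attach independent seeds to the cells instead of the strata. The nuisance functions now depend only on the cell and on $\mu$. With probability at least $1-1/K$, the strata occupy distinct cells, and the conditional mixture laws are then those of the preceding proof. The total variation distance is thus at most $1/4+1/K$, which suffices for $K\ge4$. ∎

### 5.3 The estimator

We return to $d=m-q$ and condition on all covariates. Suppose that

- the $\tilde Z_i$ are bounded by $C$;
- the smallest eigenvalue of $(Kq)^{-1}\sum_{i\text{ index}}\tilde Z_i\tilde Z_i^\top$ is at least $1/C$;
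- $\epsilon_n=\max_i|\hat Z_i-Z_i|\le1/(2L^2)$.

By Conditions 1 and 2 and Chebyshev's inequality, these properties hold with probability tending to one, and $\epsilon_n=O_p(n^{-1/2})$. Define
$$\pi_0=1,\qquad \pi_k=\frac{(2Ldh)^k}{k!\,a_0\cdots a_{k-1}}\quad(1\le k\le d).$$

**Proposition 2.** *Let $q\le\max(d,1)$. Suppose there is an integer $1\le k_0\le d/2+1$ such that $a_k=1$ for $k<k_0$ and $a_k\ge2$ for $k\ge k_0$. There is a constant $\varepsilon_0\in(0,1)$ such that, if*
$$h+m^3\sum_{k=k_0}^da_k\pi_k\le\varepsilon_0\qquad\text{and}\qquad \frac{ma_d}K\to0, \tag{11}$$
*then, uniformly over $\mathcal P$ and over covariates with the three properties above,*
$$|\hat\beta-\beta|=O_p\Big\{(Kqh)^{-1/2}+\frac{mh^2\pi_d}{a_d}+\epsilon_n\Big\}.$$

*Proof.* A superscript $0$ denotes a true value. In this proof, $\|\cdot\|$ is the supremum norm on $[0,h]$.

*Step 1: the weights.* Put $\tau=A^{-1}(h)\le h$, $\Gamma^*=\Gamma(\tau)$ and $H^*=a_{k(\tau)}\Gamma^*$. Each subject leaves at rate at most $2L$, so the first $k$ exit times of the reference subjects have joint density at most $(2Ld)^k$. If $k(\tau)\ge k$, their successive gaps $s_0,\dots,s_{k-1}$ satisfy $\sum_la_ls_l\le h$. The volume of this simplex gives
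$$P\{k(\tau)\ge k\}\le\pi_k. \tag{12}$$

We always have $\Gamma(t)\le(d+1)/\{d+1-k(t)\}\le m$. On the event $k(\tau)<k_0$,
$$\Gamma^*\le2,\qquad Y(\tau)\ge d/2,\qquad H^*-1\le\frac{2k(\tau)}{d+1}.$$
Also $\mathbb Ek(\tau)\le2Ldh$. Using (11) and (12) on the complementary event, we find
$$\mathbb E(H^*-1)\le4L\varepsilon_0,\qquad\mathbb E(H^*\Gamma^*)\le5. \tag{13}$$
Let $\Xi$ be the average of $H^*-1$ over the strata. Since $0\le H^*-1\le ma_d$, its variance is at most $4Lma_d/K\to0$. Hence $\Xi\le5L\varepsilon_0$ with probability tending to one.

*Step 2: a martingale identity.* In the filtration of the reference subjects,
$$\mathcal M(t)=\int_0^{t\wedge\zeta}G\Gamma\Big(\frac{dN^c}Y-\lambda^c\,ds\Big)$$
is a martingale. The product rule gives
$$G(t)\Gamma(t+)=1+\mathcal M(t)-\int_0^t\mathbf 1\{s>\zeta\}\,G\Gamma\lambda^c\,ds .$$
Substitute $t=A^{-1}(v)$ and integrate over $v\in[0,u]$. This yields
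$$\int H_uG\,dt+\int R_uG\lambda^c\,dt-u=\int_0^u\mathcal M\{A^{-1}(v)\}\,dv. \tag{14}$$
Each $A^{-1}(v)$ is a bounded stopping time, so $\mathcal M\{A^{-1}(v)\}$ has mean zero. It vanishes if $d=0$. Otherwise, for $v\le h$, its variance is at most
$$L\,\mathbb E\int_0^{\tau\wedge\zeta}\frac{\Gamma^2}Y\,ds\le Lh\Big(\frac8d+m^2\pi_{k_0}\Big)\le\frac{Ch}q. \tag{15}$$

*Step 3: noise and bias.* Given the reference data, $dN_i$ has mean $Gf_i^0\,dt$ and $dN_i^c$ has mean $S_iG\lambda^c\,dt$. By (14), the expression in braces in (5) has conditional mean
$$\int H_uG\Big(\frac{f_i^0}{f_i}-1\Big)dt+\int_0^u\mathcal M\{A^{-1}(v)\}\,dv-\int R_u(1-S_i)G\lambda^c\,dt .$$
Let $U_1,U_2,U_3$ be the contributions of these three terms to $U$, and let $U_4=U-U_1-U_2-U_3$.

The term $U_2$ does not depend on $(\beta,\lambda)$. By (15) and independence across strata, $\mathbb E\|U_2\|\le Ch\sqrt{h/(Kq)}$.

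The function $R_u$ is at most $mh$. It vanishes unless $k(\tau)=d$, and it is then supported on $[\zeta,\tau]$, which has length at most $h/a_d$. Since $1-S_i\le Lh$ there, (12) gives $\mathbb E\|U_3\|\le Cmh^3\pi_d/a_d$.

For $U_4$, apply Lemma 3 to each coordinate, conditionally on the reference data. The first integral in (5) equals
$$e_i\,\frac{\mathbf 1\{A(T_i)\le u\}}{f_i(T_i;\beta,\lambda)},\qquad e_i=\int H_h\,dN_i .$$
The functions $1/f$, viewed as functions of $(t,\hat Z)$ indexed by $\Theta$, are uniformly bounded. They have supremum norm entropy at most $C/r$, because $\lambda$ is bounded and Lipschitz. The indicators have polynomial $L_2$ covering numbers. By (13),
$$\mathbb Ee_i^2\le L\,\mathbb E\int H_h^2\,dt\le Lh\,\mathbb E(H^*\Gamma^*)\le5Lh .$$
The second integral in (5) equals $e_i'\{u-A(C_i)\}_+/h$, where $e_i'$ does not depend on $u$ and $0\le e_i'\le h\Gamma^*$. This class also has polynomial covering numbers, and $\mathbb Ee_i'^2\le5h^2$. Combining these bounds,
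$$\mathcal E:=\sup_\Theta\|U-U_1\|\quad\text{satisfies}\quad\mathbb E\,\mathcal E\le C\sqrt{\frac h{Kq}}+\frac{Cmh^3\pi_d}{a_d}. \tag{16}$$

*Step 4: inversion.* For $(\beta,\lambda)\in\Theta$, write $\ell_i=\lambda+\beta^\top\hat Z_i$ and
$$v_i(t)=\int_0^t(\ell_i^0-\ell_i)\,ds,\qquad\vartheta(t)=\Big(\int_0^t(\lambda^0-\lambda)\,ds,\ t(\beta^0-\beta)^\top\Big)^\top .$$
Then $\|v_i-\tilde Z_i^\top\vartheta\|\le Lh\epsilon_n$, and
$$\frac{f_i^0}{f_i}-1=\frac{e^{-v_i}}{\ell_i}\,v_i'+(e^{-v_i}-1).$$

The total variation of $H_u-\mathbf 1_{[0,u]}$ is at most $4(H^*-1)$. To see this, note that $H_u$ increases from 1 and then drops to 0. If $k(\tau)<k_0$, the drop occurs at $u$, and the variation is at most $2(H^*-1)$. Otherwise $H^*\ge2$, and the variation is at most $2H^*$.

The function $Ge^{-v_i}/\ell_i$ is bounded and Lipschitz, uniformly over $\Theta$, and equals $1/\ell_i(0)$ at zero. It follows that
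$$H_uGe^{-v_i}/\ell_i-\mathbf 1_{[0,u]}/\ell_i(0)$$
has total variation at most $C(h+H^*-1)$ and vanishes beyond $u$. Integrate it against $dv_i$ by parts, using $v_i(0)=0$. Bound the contribution of $e^{-v_i}-1$ using $\int H_u\,dt\le hH^*$. We obtain
$$\Big|\int H_uG\Big(\frac{f_i^0}{f_i}-1\Big)dt-\frac{v_i(u)}{\ell_i(0)}\Big|\le C(h+H^*-1)\|v_i\| .$$

The matrix $\Omega=(Kq)^{-1}\sum_i\tilde Z_i\tilde Z_i^\top/\ell_i(0)$ has smallest eigenvalue bounded away from zero. On the event $\Xi\le5L\varepsilon_0$, averaging the last display gives
$$\|U_1-\Omega\vartheta\|\le C\varepsilon_0\|\vartheta\|+Ch\epsilon_n\quad\text{throughout }\Theta .$$
For small $\varepsilon_0$ this implies $\|\vartheta\|\le C(\|U_1\|+h\epsilon_n)$.

The true parameter belongs to $\Theta$ and has $\vartheta=0$, so $\|U\|\le\mathcal E+Ch\epsilon_n$ there. At the minimizer, therefore, $\|U_1\|\le2\mathcal E+Ch\epsilon_n$, and
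$$h\,|\hat\beta-\beta^0|\le\|\vartheta\|\le C(\mathcal E+h\epsilon_n).$$
The proposition follows from (16) and Markov's inequality. ∎

**Proof of Theorem 2.** Take $k_0=1$. For large $n$, the speeds are increasing and $a_k\ge2$ for $k\ge1$. They satisfy $a_k=\varsigma h^{-k}a_0\cdots a_{k-1}$, so
$$a_k\pi_k=\varsigma\,\frac{(2Ld)^k}{k!}\qquad(1\le k\le d).$$
Thus the first part of (11) holds for small $\varsigma$ and large $n$. The second holds because $a_d\le n^{1/4}$. Moreover,
$$\pi_d/a_d=O(a_d^{-2})=O(h^{2^m-2}),$$
which is also true for $m=1$. Proposition 2 gives the rate $(nh)^{-1/2}+h^{2^m}+n^{-1/2}=O(r_{n,m})$. Theorem 1 shows that this rate is optimal. ∎

**Proof of Theorem 3.** (a) Here $2^m\le(\log n)^{1-\varepsilon}$, so Theorem 1 applies. We have
$$\sqrt n\,r_{n,m}=n^{1/(2^{m+2}+2)}\ge e^{(\log n)^\varepsilon/5}.$$
The factor $c^m$ is at least a fixed negative power of $\log n$, and the claim follows.

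(b) Split each stratum into groups of size $\lceil(1+\varepsilon)\log_2\log n\rceil$, discarding the remainder. At least half the subjects are retained. Proposition 2 is conditional on the covariates, so the groups can serve as its strata. Its design requirement still holds with probability tending to one, because the index subjects are spread equally over the original independent strata.

From now on, $m$ and $K$ denote the size and number of the groups, so that $Km\ge n/2$. Take $q=k_0=\lceil\varepsilon m/8\rceil$ and
$$a_k=1\quad(k<k_0),\qquad a_k=\min\big(2^{2^{k-k_0}},\sqrt n\big)\quad(k\ge k_0).$$
For large $n$, we have $q\le d$ and $k_0\le d/2+1$. Let $h$ be the constant $\min\{\varepsilon_0/2,\ \varepsilon/(16e^2L)\}$. For $k\ge k_0$,
$$\frac{(2Ldh)^k}{k!}\le\Big(\frac{2eLdh}k\Big)^k\le e^{-k},\qquad a_k\le2a_0\cdots a_{k-1}.$$
Hence $a_k\pi_k\le2e^{-k}$, and $m^3\sum_{k\ge k_0}a_k\pi_k\to0$. Also $ma_d/K\le2m^2/\sqrt n\to0$, so (11) holds.

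Finally, $d-k_0\ge(1-\varepsilon/4)m-2\ge\log_2\log n$ for large $n$. Therefore $a_d=\sqrt n$ and $mh^2\pi_d/a_d\le2m/n$. Since $Kq\ge\varepsilon n/16$, Proposition 2 gives $\hat\beta-\beta=O_p(n^{-1/2})$. ∎

**Proof of Remark 2.** For the upper bound, apply Theorem 2 to the strata whose size attains the minimum. For the lower bound, repeat the proof of Theorem 1 with $\delta=c_1\min_mr_{n_m,m}$. By Proposition 1, the total divergence is at most
$$\sum_mC^mn_m\delta^{2+2^{-m}}\le c_1^2\sum_mC^m .$$
The sizes are bounded, so this is at most $1/8$ for small $c_1$. ∎
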